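\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks,linkcolor=purple,citecolor=purple,urlcolor=purple]{hyperref}
\usepackage{palatino}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\vB}{\bm{B}}
\newcommand{\vth}{\bm{\theta}}
\newcommand{\TO}{{\sf TO}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf Coordinated Transaction Scheduling with Nonconcave Price Spreads: Sharp Conditions for Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ndrio, Bose, Tong and Guo modeled Coordinated Transaction Scheduling (CTS) as a game among arbitrage bidders who pay a common fee $c$. They proved that a pure Nash equilibrium exists when the inter-area price spread $\Pcal$ is concave and meets a further condition tied to market liquidity. We remove both requirements. For continuous nonincreasing spreads with $\Pcal(0)>0$ that reach the level of the fee, an equilibrium exists whenever $Q\Pcal''(Q)+6\Pcal'(Q)\le 0$ for $Q>0$, in a sense that needs no derivatives. The constant $6$ cannot be increased. We also determine exactly which liquidities, fees and upper bounds on $\Pcal(0)$ guarantee an equilibrium with no curvature condition. Finally, with at least two bidders and $0<c<\Pcal(0)$, the sharp constant for uniqueness of the equilibrium schedule is $2$.
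\end{abstract}

\section{Introduction}
\label{sec:intro}

Neighboring system operators (SOs) in the US exchange power over tie-lines, and several of them decide how much to exchange through a market called Coordinated Transaction Scheduling (CTS). Financial traders offer to move power from the cheaper area to the more expensive one, and the SOs clear these offers against the price spread between the areas. \citet{ndrio} formulated this market as a game and used its equilibria to study liquidity, fees and forecast errors. Predictions of this kind presuppose a pure Nash equilibrium. Their main theorem supplies one when the spread $\Pcal$ is a concave function of the tie-line flow $Q$ and satisfies
\begin{equation}
\Pcal''(Q)\,(S-Q)\ \ge\ 2\Pcal'(Q),
\label{eq:old}
\end{equation}
where $S$ is the total liquidity of the bidders. To our knowledge, this is the strongest existence result available for the game.

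The two hypotheses leave little room. If $\Pcal''(Q)<0$ at some flow, then \eqref{eq:old} fails there once the market is liquid enough. Concavity is itself restrictive: when both areas have convex supply stacks, the spread is a difference of two convex functions, and its curvature can have either sign. How much curvature can the market tolerate before equilibria disappear?

The offers in the CTS game are the scalar-parameterized supply functions of \citet{johari}, with capacities as in \citet{xu} and \citet{lin}. Those papers take demand to be inelastic. Related mechanisms in which the other side of the market responds to price appear in \citet{jmt}, \citet{kuleshov} and \citet{twosided}. In this literature, existence rests on each payoff being concave in the player's own bid, typically through the theorem of \citet{rosen}. Cournot theory offers two ways to go beyond concave payoffs. Identical firms with convex costs have an equilibrium for general demand, because best responses can only jump upward (see \citealt{mcmanus,roberts,amir}). Heterogeneous firms have one when $Q\Pcal''+\Pcal'\le0$, because best responses are then monotone (see \citealt{novshek}, and \citealt{kukushkin,jensen,ewerhart} for extensions). Neither argument applies directly here. CTS bidders differ in their liquidities, and what is monotone in the rivals' total bid is the price that a bidder induces, rather than her own bid.

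We recall the mechanism in Section~\ref{sec:mechanism} and present our results in Sections~\ref{sec:game}--\ref{sec:unique}. They concern continuous nonincreasing spreads with $\Pcal(0)>0$ that reach the level of the common fee $c$. First, we show that an equilibrium exists, for all liquidities, if $Q\Pcal''+6\Pcal'\le0$ for $Q>0$ in a derivative-free sense. This covers every concave spread and many convex ones. Second, we show that the statement is false with any constant above $6$, already for two bidders. Third, we give an explicit necessary and sufficient condition on the liquidities, the fee and an upper bound on $\Pcal(0)$ for an equilibrium to exist under \emph{every} such spread. The condition holds, for instance, when the bound is at most $3c$, or when no liquidity lies strictly between $9/11$ of the largest and the largest. Fourth, for two or more bidders and $0<c<\Pcal(0)$, we show that $Q\Pcal''+2\Pcal'\le0$ makes the equilibrium schedule unique, and that this constant is also sharp. The Appendix contains all proofs.

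\section{The CTS Mechanism}
\label{sec:mechanism}

We use the model of \citet{ndrio}; see also \citet{guo} for the market design. Let $Q$ be the flow scheduled from the exporting area to the importing area. The spread $\Pcal(Q)$ is the importing area's price minus the exporting area's price at that flow. Each cleared unit is charged a fee $c\ge0$.

\medskip
\noindent\textbf{Assumption 1.} $\Pcal:\Rset\to\Rset$ is continuous and nonincreasing, $\Pcal(0)>0$, and $\Pcal(Q)\ge c$ for some $Q\in\Rset$.
\medskip

The last requirement is automatic if $c\le\Pcal(0)$. \citet{ndrio} take $\Pcal:\Rset\to\Rset$ to be differentiable, concave, invertible and strictly decreasing for $Q\ge0$, with $\Pcal(0)>0$. Such a spread satisfies Assumption~1 for every $c$.

There are $N$ bidders with fixed liquidities $\vB=(B_1,\dots,B_N)$, labeled so that $B_1\ge\dots\ge B_N>0$. Put $S_n:=B_1+\dots+B_n$, $S:=S_N$ and $B_{N+1}:=0$. Bidder $i$ submits a number $\theta_i$, which commits her to transport
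\[
x_i=B_i-\theta_i/p
\]
when the spread is $p>0$. Let $\Theta:=\sum_i\theta_i$. For $\Theta>0$, the SOs equate the total offer with the flow. The schedule $Q(\Theta)<S$ and the price $p(\Theta)$ therefore solve
\begin{equation}
(S-Q)\,\Pcal(Q)=\Theta,\qquad p=\Pcal(Q).
\label{eq:clear}
\end{equation}
Let $Q_\TO:=\inf\{Q:\Pcal(Q)\le0\}\in(0,\infty]$. The map $Q\mapsto(S-Q)\Pcal(Q)$ is a continuous, strictly decreasing bijection from $(-\infty,\min\{S,Q_\TO\})$ onto $(0,\infty)$, so \eqref{eq:clear} has exactly one solution. For $\Theta=0$, the schedule is $Q(0):=\min\{S,Q_\TO\}$, shared in proportion to the liquidities, and $p(0):=\Pcal(Q(0))$.

Thus $Q(\cdot)$ is continuous and decreases strictly to $-\infty$, while $p(\cdot)$ is continuous and nondecreasing. Moreover, $Q(\Theta)>0$ exactly when $\Theta<S\Pcal(0)$.

\section{Existence of Equilibria in the CTS Game}
\label{sec:game}

In the CTS game $\Gcal(\vB,c)$, bidder $i$ chooses $\theta_i\ge cB_i$ and earns
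\begin{equation}
\pi_i(\vth)=\bigl(p(\Theta)-c\bigr)\,x_i .
\label{eq:payoff}
\end{equation}
By an equilibrium we always mean a Nash equilibrium in pure strategies.

We measure the curvature of the spread on the following scale. For $\kappa>1$, call $\Pcal$ \emph{$\kappa$-regular} if
\[
z\mapsto\Pcal\bigl(z^{-1/(\kappa-1)}\bigr)\quad\text{is concave on }(0,\infty).
\]
For a differentiable spread, this says that $Q^\kappa\Pcal'(Q)$ is nonincreasing on $(0,\infty)$. For a twice differentiable one, it says that
\begin{equation}
Q\,\Pcal''(Q)+\kappa\,\Pcal'(Q)\le0\qquad\text{for all }Q>0.
\label{eq:kappa}
\end{equation}
The scale is a familiar one. It is $\rho$-concavity of demand with $\rho=1-\kappa$ (see \citealt{caplin,anderson}) and a case of the biconcavity of \citet{ewerhart}. The condition weakens as $\kappa$ grows. A concave nonincreasing spread is $\kappa$-regular for every $\kappa>1$, and $2$-regularity is equivalent to concavity of the revenue $Q\Pcal(Q)$ on $(0,\infty)$.

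\begin{theorem}[Existence of Nash Equilibrium]
\label{th:exist}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that $\Pcal$ satisfies Assumption~1 and is $6$-regular. Then $\Gcal(\vB,c)$ has an equilibrium, for any number of bidders and any liquidities.
\item[(b)] For every $\kappa>6$, there is a two-bidder game with no equilibrium in which $0<c<\Pcal(0)$ and $\Pcal$ is a $\kappa$-regular, infinitely differentiable bijection of $\Rset$ with $\Pcal'<0$.
\end{enumerate}
\end{theorem}

Part (a) contains Theorem~1 of \citet{ndrio}, and shows that \eqref{eq:old} can be deleted from it. It also allows kinks, flat pieces and convexity. For example, it covers spreads that equal $\alpha-\beta Q^\gamma$ for $Q\ge0$, with any $\alpha,\beta,\gamma>0$. It also covers spreads that equal $\beta(Q+Q_0)^{-\gamma}-\alpha$ for $Q\ge0$, with $\beta,Q_0>0$ and $0<\gamma\le5$, subject to Assumption~1.

Our proof does not need the payoffs to be quasiconcave. In the main case $0<c<\Pcal(0)$, we assign bids to the smaller bidders in such a way that the largest bidder gains at least as much as they do from any deviation they can make. This reduces existence to a scalar fixed point problem. A fixed point can be missing only if the largest bidder is indifferent between two prices, and a rival's assigned bid is lower at the higher price. These facts force the two schedules to be close together relative to the two prices. For a $6$-regular spread, they cannot be that close.

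\section{Impact of Liquidity and Transaction Costs}
\label{sec:liquidity}

Theorem~\ref{th:exist} restricts the spread and leaves the bidders arbitrary. We now do the opposite and ask which markets have an equilibrium whatever the shape of the spread. Call $r\in(0,1)$ \emph{critical} for $\vB$ if, for some $n\in\{2,\dots,N\}$,
\begin{equation}
\max\left\{(1+r)B_{n+1},\ \frac{S_n+r^2(S-S_n)}{n-(n-1)r}\right\}
<
\min\left\{(1+r)B_n,\ \frac{2(nB_1-S_n)}{(n-1)r}\right\}.
\label{eq:critical}
\end{equation}
Let $r^\star(\vB)$ be the supremum of the critical numbers, with $r^\star(\vB):=0$ if there are none. In the proofs, $r$ is the ratio of the fee to the price, and $n$ is the number of bidders who bid above their minimum.

\begin{theorem}[Existence for Arbitrary Spreads]
\label{th:all}
Fix $\vB$, $c\ge0$ and $\alpha>0$. The game $\Gcal(\vB,c)$ has an equilibrium for every $\Pcal$ that satisfies Assumption~1 and $\Pcal(0)\le\alpha$ if and only if
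\[
c=0\qquad\text{or}\qquad c\ \ge\ \alpha\, r^\star(\vB).
\]
When this fails, the spread with no equilibrium can be taken to be an infinitely differentiable bijection of $\Rset$ with $\Pcal'<0$.
\end{theorem}

The criterion has simple consequences.

\begin{corollary}
\label{cor:simple}
Under Assumption~1 alone, $\Gcal(\vB,c)$ has an equilibrium in each of the following cases:
\begin{enumerate}
\item[(i)] $c=0$;
\item[(ii)] $\Pcal(0)\le3c$;
\item[(iii)] no liquidity lies in the open interval $\left(\tfrac{9}{11}B_1,\,B_1\right)$.
\end{enumerate}
With two bidders,
\begin{equation}
r^\star(\vB)=\frac{4(B_1-B_2)}{3B_1-B_2}\quad\text{if }\ \tfrac9{11}B_1<B_2<B_1,
\label{eq:two}
\end{equation}
and $r^\star(\vB)=0$ otherwise. Neither $3$ in (ii) nor $9/11$ in (iii) can be replaced by a larger number.
\end{corollary}

Equilibria can thus be lost only when the fee is positive but small relative to $\Pcal(0)$, and the largest bidder has a rival of nearly, but not exactly, her size. Identical bidders always have an equilibrium, and so does a market with a sufficiently dominant bidder.

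To illustrate the failure, take $c=1$ and $\vB=(106,100)$, for which $r=1/10$ is critical. Lemma~\ref{lem:build} in the Appendix builds a spread whose inverse $D$ has $D(10)=108$, $D'(10)=-1.1$ and $D''(10)=0.29$. The only profile that meets the first-order conditions with a positive schedule is $\vth=(790,190)$, which clears at $p=10$. At that profile, the first bidder's payoff has second derivative $0.03$ with respect to the price. She is at a local minimum, so the game has no equilibrium.

\section{Uniqueness of the Tie-Line Schedule}
\label{sec:unique}

\citet{ndrio} prove uniqueness for affine spreads with no fee and a single largest bidder. Our last result treats positive fees and nonlinear spreads.

\begin{theorem}[Uniqueness of Nash Equilibrium]
\label{th:unique}
Let $N\ge2$ and $0<c<\Pcal(0)$.
\begin{enumerate}
\item[(a)] If $\Pcal$ satisfies Assumption~1 and is $2$-regular, then equilibria exist and all have the same schedule and price. If $\Pcal$ is also differentiable on $(0,\infty)$, the equilibrium is unique.
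\item[(b)] For every $\kappa>2$, there is a two-bidder game with a continuum of equilibrium schedules in which $\Pcal$ is a $\kappa$-regular, continuously differentiable, decreasing bijection of $\Rset$.
\end{enumerate}
\end{theorem}

In particular, for $N\ge2$ and $0<c<\Pcal(0)$, the standing assumption of \citet{ndrio} yields exactly one equilibrium, whether or not \eqref{eq:old} holds. The constants $2$ and $6$ are sharp as guarantees over classes of games. An individual game with a less regular spread may still have an equilibrium, as Corollary~\ref{cor:simple} shows.

\appendix

\section{Auxiliary Results}
\label{app:aux}

Assumption~1 is in force throughout. When $c>0$, we divide $\Pcal$, the bids and the payoffs by $c$. This preserves equilibria and regularity, so \emph{we take $c=1$ whenever $c>0$}. The admissible bids are then $\theta_i\ge B_i$. If the rivals of bidder $i$ bid $T$ in total, then
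\begin{equation}
\pi_i=(p-1)\,x_i=B_i(p-1)-\theta_i\Bigl(1-\frac1p\Bigr),
\qquad
x_i=Q-(S-B_i)+\frac Tp .
\label{eq:forms}
\end{equation}
For fixed $T$, the allocation $x_i$ decreases strictly to $-\infty$ as $\theta_i$ grows. As in \citet{klemperer}, we often view a bidder as choosing a point on her residual demand curve.

\subsection{Zero fees and prohibitive fees}

\begin{lemma}
\label{lem:extreme}
If $c=0$ or $c\ge\Pcal(0)$, then $\Gcal(\vB,c)$ has an equilibrium.
\end{lemma}

\noindent\emph{Proof.} \underline{Case with $c=0$:} Here $\pi_i=B_ip(\Theta)-\theta_i$, and the free-riding equilibrium that \citet{ndrio} found for affine spreads persists. The continuous function $B_1p(\theta)-\theta$ is nonnegative at $\theta=0$. It is negative for $\theta>S\Pcal(0)$, since then $Q(\theta)<0$ and $\theta>Sp(\theta)$. Let $\theta_1$ maximize it over $[0,\infty)$, and let all other bids be zero. A bidder $j\ge2$ who raises her bid to $\delta$ gains
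\[
B_j\bigl[p(\theta_1+\delta)-p(\theta_1)\bigr]-\delta\ \le\ B_1\bigl[p(\theta_1+\delta)-p(\theta_1)\bigr]-\delta\ \le\ 0 .
\]

\underline{Case with $c=1\ge\Pcal(0)$:} Now $Q(S)\le0$, so $p_0:=p(S)=S/(S-Q(S))\le1$. If $p_0=1$, the minimal bids give $x_i=0$ for all $i$. Any deviation gives the deviator $x_i<0$ at a price $p\ge1$, so the minimal bids form an equilibrium.

Let $p_0<1$. We construct a fictitious price curve on which every point is an equilibrium, and make it touch $p(\cdot)$ from below. For $0<\ell<1$ and $\Theta\ge S$, define
\[
\mu(\ell,\Theta):=\min_{\emptyset\ne A\subseteq\{1,\dots,N\}}\frac{\Theta-S+(1-\ell^2)\sum_{i\in A}B_i}{|A|}.
\]
This function is locally Lipschitz and satisfies
\[
\sum_i\max\{B_i,\ \ell^2B_i+\mu\}=\Theta,\qquad \mu\ge(1-\ell^2)B_N,\qquad \mu\ge\frac{\Theta-S}N .
\]
For $s\in(0,1)$, let $\ell_s(\Theta)$ solve $\ell'=\ell(1-\ell)/\mu(\ell,\Theta)$ with $\ell(S)=s$. We have $0<\ell'\le\ell/B_N$, and $\ell'\le N(1-\ell)/(\Theta-S)$ for $\Theta>S$. Hence $\ell_s$ exists on $[S,\infty)$, stays in $(0,1)$, and is at most $se^{(\Theta-S)/B_N}$. It depends continuously on $s$, uniformly on compact intervals.

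By Assumption~1, $p(\bar\Theta)\ge1$ for some $\bar\Theta>S$. The set of $s\in(0,p_0]$ with $\ell_s\le p$ on $[S,\bar\Theta]$ is nonempty and closed in $(0,p_0]$. Take its largest element and write $\ell$ for the corresponding solution. Then $\ell\le p$ on all of $[S,\infty)$, with equality at some $\Theta^\star$.

Put $\vartheta_i(\Theta):=\max\{B_i,\ \ell(\Theta)^2B_i+\mu(\ell(\Theta),\Theta)\}$. These functions are locally Lipschitz and sum to $\Theta$. We claim that $\vartheta_i'\le1$ almost everywhere. Consider a point $\Theta>S$ at which they are all differentiable, and let $A:=\{j:\vartheta_j>B_j\}$. For $j\notin A$, the function $\vartheta_j$ is at its minimum, so $\vartheta_j'=0$. For $i\in A$, we have $\mu>(1-\ell^2)B_i$, which gives $2\ell\ell'B_i<2\ell^2/(1+\ell)<1$. Therefore
\[
\vartheta_j'=\vartheta_i'+2\ell\ell'(B_j-B_i)\ge\vartheta_i'-1\qquad\text{for all }j\in A .
\]
Summing over $A$ yields $1\ge|A|\vartheta_i'-(|A|-1)$, which proves the claim.

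Let $\theta_i^\star:=\vartheta_i(\Theta^\star)$. Suppose that bidder $i$ moves to $\theta_i>B_i$ or to $\theta_i=B_i$, so that the total becomes $\Theta=\Theta^\star+\theta_i-\theta_i^\star$. Her payoff at the fictitious price is $U(\theta_i):=(1-\ell(\Theta))(\theta_i/\ell(\Theta)-B_i)$, and
\[
U'(\theta_i)=\frac{\ell'}{\ell^2}\bigl(\ell^2B_i+\mu-\theta_i\bigr).
\]
If $\theta_i>\theta_i^\star$, the claim gives $\theta_i\ge\vartheta_i(\Theta)\ge\ell^2B_i+\mu$, so $U'\le0$. If $B_i<\theta_i<\theta_i^\star$, it gives $\theta_i\le\vartheta_i(\Theta)=\ell^2B_i+\mu$, so $U'\ge0$. Thus $\theta_i^\star$ maximizes $U$, and $U(\theta_i^\star)=\pi_i(\vth^\star)>0$.

It remains to compare with the true payoff. The function $p\mapsto(1-p)(\theta_i/p-B_i)$ decreases on $(0,1]$. So a deviation with $p(\Theta)\le1$ earns at most $U(\theta_i)$. A deviation with $p(\Theta)>1$ is an increase of the bid. It keeps $x_i$ negative and earns a negative payoff. Hence $\vth^\star$ is an equilibrium. \qed

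\subsection{Reduction to the largest bidder}

\emph{For the rest of Appendix~\ref{app:aux}, let $c=1<\Pcal(0)$.} Then $Q(S)>0$, so every admissible profile has $p\ge p(S)>1$. The bid $\theta_i=B_i$ earns $B_i(p-1)^2/p>0$. Hence every best response has $x_i>0$, and every equilibrium has $0<Q<S$. Best responses exist, because the payoff is continuous and is negative for large bids. In particular, an equilibrium exists if $N=1$.

Write $d_j:=B_1-B_j\ge0$ and $L:=S-B_1$.

\begin{lemma}
\label{lem:mimic}
Let $\vth$ be an admissible profile with price $p$. Suppose that $\theta_1$ is a best response and that
\[
\theta_j=\max\{B_j,\ \theta_1-d_jp^2\}\qquad\text{for all }j\ge2 .
\]
Then $\vth$ is an equilibrium.
\end{lemma}

\noindent\emph{Proof.} Let bidder $j\ge2$ change her bid by an admissible amount $\delta$, which moves the price to $p'$. Bidder~1 can make the same change. This is clear if $\delta>0$. If $\delta<0$, then $\theta_j>B_j$, so $\theta_1-\theta_j=d_jp^2$ and $\theta_1+\delta\ge B_j+d_jp^2\ge B_1$.

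By \eqref{eq:forms}, the gain of bidder~1 from making this change, minus the gain of bidder $j$ from making it, equals
\[
(p'-p)\Bigl(d_j-\frac{\theta_1-\theta_j}{pp'}\Bigr)\ \ge\ \frac{d_j(p'-p)^2}{p'}\ \ge\ 0 .
\]
The first inequality is an equality when $\delta<0$. When $\delta>0$, it follows from $p'\ge p$ and $\theta_1-\theta_j\le d_jp^2$. Bidder~1 cannot gain, so neither can bidder $j$. \qed

The next lemma describes what must happen if there is no equilibrium. Its first step adapts the upward-jump argument of \citet{mcmanus} and \citet{roberts}, using the standard exchange inequality of \citet{topkis}.

\begin{lemma}
\label{lem:jump}
Suppose that $\Gcal(\vB,1)$ has no equilibrium. Then there are $T>0$, $v>0$ and $Q_a>Q_b$, with prices $p_a:=\Pcal(Q_a)$ and $p_b:=\Pcal(Q_b)$ satisfying $1<p_a<p_b$, such that the functions
\[
\widehat D(p):=L-\frac Tp+\frac v{p-1},\qquad
\psi_j(p):=pB_1-\frac{vp}{p-1}-d_jp^2,\qquad
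\Psi(p):=\sum_{j\ge2}\max\{B_j,\psi_j(p)\}
\]
have the following properties.
\begin{enumerate}
\item[(i)] $Q\le\widehat D(\Pcal(Q))$ for $Q\in[Q_b,Q_a]$, with equality at both endpoints.
\item[(ii)] $\Psi(p_a)>T>\Psi(p_b)$.
\item[(iii)] $\sigma:=-\widehat D'(p_b)=v/(p_b-1)^2-T/p_b^2\ge0$.
\item[(iv)] $Q_b>0$ and $\dfrac{Q_a}{Q_b}<\dfrac{2t+1}{t+2}$, where $t:=\dfrac{p_b-1}{p_a-1}$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} \underline{Step 1: a jump.} We have $N\ge2$. For $T\ge L$, let $R(T)$ be the set of totals $\Theta\ge T+B_1$ that maximize bidder~1's payoff
\[
B_1\bigl(p(\Theta)-1\bigr)-(\Theta-T)\bigl(1-1/p(\Theta)\bigr).
\]
A best response has $x_1>0$, and hence $Q>-T$ by \eqref{eq:forms}. So $R$ is nonempty-valued and locally bounded, and by continuity it has a closed graph. It is also monotone in price:
\begin{equation}
T<T',\quad \Theta\in R(T),\quad \Theta'\in R(T')\quad\Longrightarrow\quad p(\Theta)\le p(\Theta').
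\label{eq:monotone}
\end{equation}
Otherwise $\Theta>\Theta'$, so both totals are feasible against both $T$ and $T'$. Adding the two optimality inequalities would then give $(T'-T)\bigl(1/p(\Theta)-1/p(\Theta')\bigr)\ge0$, which is false.

Define
\[
\Phi(T,\Theta):=\sum_{j\ge2}\max\{B_j,\ \Theta-T-d_jp(\Theta)^2\}.
\]
By Lemma~\ref{lem:mimic}, $\Phi(T,\Theta)\ne T$ whenever $\Theta\in R(T)$. At $T=L$, this forces $\Phi>T$. At $T=\bar T:=S\Pcal(0)$, every $\Theta\in R(T)$ has $Q<0<x_1$. Then \eqref{eq:forms} gives $T>pL$. Also $\theta_1<pB_1$, so $\theta_1-d_jp^2<pB_j$ and $\Phi<pL<T$.

Now fix $T$ to be the supremum of those $T'\in[L,\bar T]$ for which some $\Theta\in R(T')$ has $\Phi(T',\Theta)>T'$. Since the graph of $R$ is closed and equality is excluded, some $\Theta_a\in R(T)$ has $\Phi(T,\Theta_a)>T$. In particular, $T<\bar T$. Letting $T'\downarrow T$ and using \eqref{eq:monotone}, we obtain $\Theta_b\in R(T)$ with $\Phi(T,\Theta_b)<T$ and $p(\Theta_b)\ge p(\Theta_a)$. Two different bids that lead to the same price have different payoffs. So $p(\Theta_b)>p(\Theta_a)$, and hence $\Theta_b>\Theta_a$. Put $Q_a:=Q(\Theta_a)$ and $Q_b:=Q(\Theta_b)$, and let $v>0$ be bidder~1's optimal payoff against $T$.

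\underline{Step 2: properties (i)--(iii).} Bidder~1 can induce any $Q\in[Q_b,Q_a]$. She then earns $(p-1)(Q-L+T/p)\le v$, with equality at the endpoints. This is (i). At either endpoint her bid is $pB_1-vp/(p-1)$, so $\Phi=\Psi(p)$ there, which gives (ii). Every $p\in[p_a,p_b]$ equals $\Pcal(Q)$ for some $Q\in[Q_b,Q_a]$. Therefore $\widehat D(p)\ge Q\ge Q_b=\widehat D(p_b)$, and (iii) follows.

\underline{Step 3: property (iv).} Put $q_a:=p_a-1$, $q_b:=p_b-1$, $x_a:=v/q_a$ and $x_b:=v/q_b$, so that $x_a=tx_b$. By (ii), some $j\ge2$ has $\psi_j(p_a)>\max\{B_j,\psi_j(p_b)\}$. For every $k\ge2$,
\begin{equation}
B_k-\psi_k(p_a)/p_a=x_a+d_kq_a .
\label{eq:rival}
\end{equation}
The inequality $\psi_j(p_a)>B_j$ therefore gives $B_j>p_a(x_a/q_a+d_j)>x_a+p_ad_j$. Next,
\[
0>\frac{\psi_j(p_b)-\psi_j(p_a)}{p_b-p_a}=B_1+\frac v{q_aq_b}-d_j(p_a+p_b).
\]
Together these yield $d_j(p_a+p_b)>d_j+B_j>d_j+x_a+p_ad_j$. Thus $d_jq_b>x_a$, that is, $d_jq_a>x_b$.

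Let $Y:=L-T/p_a$. By (ii) and \eqref{eq:rival},
\[
Y>L-\frac{\Psi(p_a)}{p_a}=\sum_{k\ge2}\min\Bigl\{\frac{q_a}{p_a}B_k,\ x_a+d_kq_a\Bigr\}\ \ge\ x_a+d_jq_a\ >\ x_a+x_b .
\]
Here we used that all terms of the sum are positive and that the $j$th equals $x_a+d_jq_a$. By (i), $Q_a=Y+x_a$ and $Q_b>Y+x_b>0$. Since $x_a>x_b$,
\[
\frac{Q_a}{Q_b}<\frac{Y+x_a}{Y+x_b}<\frac{2x_a+x_b}{x_a+2x_b}=\frac{2t+1}{t+2}.
\]
\qed

\subsection{First-order conditions}

For $p>1$ and $k=1,\dots,N$, define
\begin{align*}
b_i(p,G)&:=\max\{B_i,\ p^2B_i-p(p-1)G\},\\
M_k(p,Q,\sigma)&:=Q-(k-1)\Bigl(1-\frac1p\Bigr)(S-Q)-\Bigl(1-\frac1{p^2}\Bigr)(S-S_k)-k(p-1)\sigma .
\end{align*}
With $\Theta=p(S-Q)$ and $G=S-Q+p\sigma$, expansion shows that
\begin{equation}
p^2M_k(p,Q,\sigma)=\sum_{i\le k}\bigl[p^2B_i-p(p-1)G\bigr]+\sum_{i>k}B_i-\Theta .
\label{eq:M}
\end{equation}

\begin{lemma}
\label{lem:foc}
Let $\vth$ be an equilibrium with total $\Theta$, price $p$ and schedule $Q$. Suppose that $\Pcal$ has finite one-sided derivatives at $Q$. Put $\sigma^+:=1/|\Pcal'_-(Q)|$ and $\sigma^-:=1/|\Pcal'_+(Q)|$, with values in $(0,\infty]$.
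\begin{enumerate}
\item[(i)] $M_k(p,Q,\sigma^+)\le0$ for all $k$.
\item[(ii)] If $\Theta>S$, then $\sigma^-<\infty$ and $M_k(p,Q,\sigma^-)\ge0$ for some $k$.
\item[(iii)] If $\sigma^+=\sigma^-=\sigma$, then $\theta_i=b_i(p,\,S-Q+p\sigma)$ for all $i$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} By \eqref{eq:clear}, the right and left derivatives of $p(\cdot)$ at $\Theta$ are $1/G^+$ and $1/G^-$, where $G^\pm:=S-Q+p\sigma^\pm$. The corresponding derivatives of $\pi_i$ in $\theta_i$ are
\begin{equation}
\frac{p^2B_i-\theta_i}{p^2G^\pm}-\frac{p-1}p .
\label{eq:marginal}
\end{equation}
No bidder gains by raising her bid, so $\theta_i\ge b_i(p,G^+)$ for all $i$. By \eqref{eq:M}, this gives (i).

Let $A:=\{i:\theta_i>B_i\}$. No bidder in $A$ gains by lowering her bid. So for $i\in A$ we have $G^-<\infty$ and $\theta_i\le p^2B_i-p(p-1)G^-$. If $\Theta>S$, then $k:=|A|\ge1$. Summing the bids and using $\sum_{i\in A}B_i\le S_k$ gives
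\[
\Theta\le S+(p^2-1)S_k-kp(p-1)G^-,
\]
which is (ii). The two bounds on $\theta_i$ together give (iii). \qed

\subsection{Spreads with no equilibrium}

We first restate criticality. Let $p=1/r$. Then $r$ is critical if and only if there are $n\in\{2,\dots,N\}$ and $G$ such that
\begin{gather}
(1+r)B_{n+1}<G<(1+r)B_n, \tag{C1}\label{C1}\\
p^2(G-B_1)>\sum_{j\ge2}b_j(p,G), \tag{C2}\label{C2}\\
(n-1)G<2p\sum_{j=2}^nd_j. \tag{C3}\label{C3}
\end{gather}
Indeed, \eqref{C1} says that $p^2B_i-p(p-1)G$ is larger than $B_i$ for $i\le n$ and smaller than $B_i$ for $i>n$. Given this, \eqref{C2} rearranges to $G\,(n-(n-1)r)>S_n+r^2(S-S_n)$. Finally, $\sum_{j=2}^nd_j=nB_1-S_n$. So the three conditions say that $G$ lies strictly between the two sides of \eqref{eq:critical}.

\begin{lemma}
\label{lem:build}
Suppose that $p_\star=1/r>1$, $n$ and $G$ satisfy \eqref{C1}--\eqref{C3}. Put $\theta_i^\star:=b_i(p_\star,G)$ and
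\[
T:=\sum_{j\ge2}\theta_j^\star,\qquad
Q_\star:=S-\frac{\theta_1^\star+T}{p_\star},\qquad
\sigma_\star:=G-B_1-\frac T{p_\star^2},\qquad
a_0:=\frac{2(\sigma_\star+T/p_\star^3)}{p_\star-1}.
\]
Then $Q_\star>0$ and $\sigma_\star>0$. For every $\alpha>p_\star$ and every $\kappa>\max\{1,\ Q_\star a_0/\sigma_\star^2\}$, there is a $\kappa$-regular, infinitely differentiable bijection $\Pcal$ of $\Rset$, with $\Pcal'<0$ and $1<\Pcal(0)\le\alpha$, for which $\Gcal(\vB,1)$ has no equilibrium.
\end{lemma}

\noindent\emph{Proof.} Condition \eqref{C2} gives $\sigma_\star>0$ and $G>B_1$. Hence
\[
Q_\star=\sum_i\min\{(1-r)B_i,\ (p_\star-1)(G-B_i)\}>0 .
\]
Substituting $\theta_1^\star=p_\star^2B_1-p_\star(p_\star-1)G$ shows that $G=S-Q_\star+p_\star\sigma_\star$. By \eqref{eq:M} and \eqref{C1},
\begin{equation}
M_n(p_\star,Q_\star,\sigma_\star)=0>M_k(p_\star,Q_\star,\sigma_\star)\qquad\text{for }k\ne n .
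\label{eq:active}
\end{equation}

\underline{Step 1: choice of curvature.} We construct $D=\Pcal^{-1}$. Consider any smooth $D$ with $D(p_\star)=Q_\star$, $D'(p_\star)=-\sigma_\star$ and $D''(p_\star)=a$. Put
\[
g(p):=p\,(S-D(p)),\qquad m_k(p):=M_k(p,D(p),-D'(p)),\qquad U(p):=(p-1)\Bigl(D(p)-L+\frac Tp\Bigr).
\]
Here $g(p)$ is the total bid that leads to the price $p$, and $U(p)$ is bidder~1's payoff at that price against $T$. Differentiation gives $g'(p_\star)=G$ and
\[
p^2U'(p)=p^2B_1-p(p-1)g'(p)-\bigl(g(p)-T\bigr).
\]
Thus $U'(p_\star)=0$. Also $U''(p_\star)=(p_\star-1)(a-a_0)$. By \eqref{eq:M},
\[
p^2m_n=n\bigl(p^2U'+g-T\bigr)-p^2\sum_{j=2}^nd_j+S-S_n-g .
\]
Differentiating at $p_\star$, where $m_n=U'=0$, we get
\[
p_\star^2\,m_n'(p_\star)=np_\star^2\,U''(p_\star)+(n-1)G-2p_\star\sum_{j=2}^nd_j .
\]
By \eqref{C3}, we can fix $a>a_0$ so close to $a_0$ that
\begin{equation}
U''(p_\star)>0,\qquad m_n'(p_\star)<0,\qquad Q_\star a<\kappa\sigma_\star^2 .
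\label{eq:choice}
\end{equation}

\underline{Step 2: the spread.} Let $\chi:\Rset\to[0,1]$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. For small $\delta>0$, define $D$ by the above values of $D(p_\star)$ and $D'(p_\star)$ and by
\[
D''(p)=a\,\chi\bigl((p-p_\star)/\delta\bigr)-\omega(p).
\]
Here $\omega\ge0$ is smooth, is supported in $(p_\star+\delta,\alpha)$, and is large enough that $D(\alpha)\le0$.

On $J:=[p_\star-\delta,p_\star+\delta]$ we have $0\le D''\le a$, and $(D,D')\to(Q_\star,-\sigma_\star)$ uniformly as $\delta\to0$. The derivative $m_n'$ is a continuous function of $(p,D,D',D'')$ that increases in $D''$. By \eqref{eq:active} and \eqref{eq:choice}, we can therefore choose $\delta$ so that, throughout $J$,
\[
D>0,\qquad D'<0,\qquad \max_km_k=m_n,\qquad m_n'<0,\qquad DD''\le\kappa(D')^2 .
\]
Outside $J$ we have $D''\le0$, and $D$ is affine to the left of $J$. Hence $D$ is a smooth bijection of $\Rset$ with $D'<0$. Its inverse $\Pcal$ has $p_\star<\Pcal(0)\le\alpha$. Since
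\begin{equation}
Q\Pcal''+\kappa\Pcal'=\frac{\kappa(D')^2-DD''}{(D')^3},
\label{eq:inverse}
\end{equation}
the spread $\Pcal$ is $\kappa$-regular.

\underline{Step 3: no equilibrium.} Every equilibrium price lies in $I:=[p(S),\Pcal(0)]$, where $0\le D<S$. We have $p_\star\in I$ and $p_\star>p(S)$, because $g(p_\star)=\theta_1^\star+T>S$.

For $Q\le S$ and $\sigma\ge0$, each $M_k$ is strictly increasing in $Q$ and nonincreasing in $p$ and in $\sigma$. So $m:=\max_km_k$ is strictly decreasing on each interval of $I\setminus J$, where $-D'$ is nondecreasing. It is strictly decreasing on $J$ by construction. Being continuous, it is strictly decreasing on $I$, and $m(p_\star)=0$.

Suppose that an equilibrium has price $p$. Lemma~\ref{lem:foc}(i) gives $m(p)\le0$, so $p\ge p_\star$ and $\Theta>S$. Part (ii) then gives $m(p)\ge0$, so $p=p_\star$. By part (iii), the bids are $\vth^\star$. But $\theta_1^\star>B_1$, $U'(p_\star)=0$ and $U''(p_\star)>0$. Bidder~1 thus gains from any small change of her bid, a contradiction. \qed

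\section{Proof of Theorem \ref{th:exist}}

\underline{Part (a):} By Lemma~\ref{lem:extreme}, we may assume that $c=1<\Pcal(0)$. Suppose that there is no equilibrium. Take the objects of Lemma~\ref{lem:jump}, and put $w:=Q_a/Q_b>1$. We show that both $t>w^3$ and $t\le w^3$.

Property (iv) gives $w<2$ and $t(2-w)>2w-1$. The identity
\[
(2w-1)-w^3(2-w)=(w-1)^3(w+1)
\]
shows that $2w-1>w^3(2-w)$. Hence $t>w^3$.

For the reverse inequality, note that $p_b/p_a\le t$. By the endpoint equalities in (i),
\begin{equation}
Q_a-Q_b=(p_b-p_a)\left[t\,\frac v{(p_b-1)^2}-\frac{p_b}{p_a}\,\frac T{p_b^2}\right]\ \ge\ t\,\sigma\,(p_b-p_a).
\label{eq:chord}
\end{equation}
For $\lambda\in[0,1]$, put
\[
Q_\lambda:=\bigl[(1-\lambda)Q_b^{-5}+\lambda Q_a^{-5}\bigr]^{-1/5},\qquad p_\lambda:=(1-\lambda)p_b+\lambda p_a .
\]
Since $\Pcal$ is $6$-regular, $\Pcal(Q_\lambda)\ge p_\lambda\ge\Pcal(Q_a)$. So some $Q\in[Q_\lambda,Q_a]$ has $\Pcal(Q)=p_\lambda$, and (i) gives $Q_\lambda\le Q\le\widehat D(p_\lambda)$. The two ends of this inequality agree at $\lambda=0$. Comparing their derivatives there, and then using \eqref{eq:chord}, we obtain
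\[
\frac{Q_b}5\bigl(1-w^{-5}\bigr)\ \le\ \sigma\,(p_b-p_a)\ \le\ \frac{Q_b(w-1)}t .
\]
By the inequality of arithmetic and geometric means,
\[
\frac1t\ \ge\ \frac{1-w^{-5}}{5(w-1)}=\frac{w^{-1}+w^{-2}+w^{-3}+w^{-4}+w^{-5}}5\ \ge\ w^{-3}.
\]
Thus $t\le w^3$, a contradiction.

\medskip
\underline{Part (b):} Fix $\kappa>6$. Choose $\beta$ and $\gamma$ with
\[
\frac12<\beta<2\gamma-1<1\qquad\text{and}\qquad\frac{2(2\gamma-\beta)}{2\gamma-\beta-1}<\kappa .
\]
This is possible because the fraction tends to $6$ as $\beta\downarrow1/2$ and $\gamma\uparrow1$. For small $r>0$, take
\[
c=1,\qquad \vB=(1+\beta r,\ 1),\qquad n=2,\qquad G=1+\gamma r,\qquad p_\star=1/r .
\]
Condition \eqref{C1} holds because $\gamma<1$. Condition \eqref{C3} reads $1+\gamma r<2\beta$, which holds for small $r$. In the notation of Lemma~\ref{lem:build},
\[
T=\frac{1-\gamma}r+\gamma,\qquad
\sigma_\star=(2\gamma-\beta-1)r-\gamma r^2,\qquad
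Q_\star=(1-r)(2\gamma-\beta).
\]
So $\sigma_\star>0$ for small $r$, which is \eqref{C2}. Finally, $T/p_\star^3=O(r^2)$, and therefore
\[
\frac{Q_\star a_0}{\sigma_\star^2}\ \longrightarrow\ \frac{2(2\gamma-\beta)}{2\gamma-\beta-1}<\kappa\qquad\text{as }r\to0 .
\]
For small $r$, Lemma~\ref{lem:build} provides the required spread. \qed

\section{Proof of Theorem \ref{th:all}}

\underline{Sufficiency:} By Lemma~\ref{lem:extreme}, we may assume that $c=1<\Pcal(0)\le\alpha$. We suppose that there is no equilibrium and find a critical $r>1/\alpha$. This contradicts $1\ge\alpha r^\star(\vB)$.

Take the objects of Lemma~\ref{lem:jump}, and put $G(p):=B_1+v/(p-1)^2$. Then
\[
\psi_j(p)=p^2B_j-p(p-1)G(p),\qquad \psi_j'(p)=G(p)-2pd_j,\qquad \Psi(p)=\sum_{j\ge2}b_j(p,G(p)).
\]
By (ii), there is a largest $p_1\in(p_a,p_b)$ with $\Psi(p_1)=T$, and $\Psi<T$ on $(p_1,p_b]$. Each $\psi_j$ is strictly concave, so it equals $B_j$ at no more than two points. Away from these points $\Psi$ is smooth. Since $\Psi(p_1)>\Psi(p_b)$, there is a $p\in(p_1,p_b)$ with $\Psi'(p)<0$ and $\psi_j(p)\ne B_j$ for all $j\ge2$.

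Let $r:=1/p$ and $G:=G(p)$. The inequality $\psi_j(p)>B_j$ is equivalent to $G<(1+r)B_j$. Because $\Psi'(p)\ne0$, the indices $j\ge2$ that satisfy it form a nonempty set $\{2,\dots,n\}$. So \eqref{C1} holds, and $\Psi'(p)<0$ is \eqref{C3}. By (iii),
\[
p^2(G-B_1)=\frac{vp^2}{(p-1)^2}\ \ge\ \frac{vp_b^2}{(p_b-1)^2}\ \ge\ T\ >\ \Psi(p),
\]
which is \eqref{C2}. Hence $r$ is critical. Since $Q_b>0$, we have $p<p_b\le\Pcal(0)\le\alpha$, and so $r>1/\alpha$.

\medskip
\underline{Necessity:} Suppose that $0<c<\alpha r^\star(\vB)$, and normalize $c=1$. There is a critical $r$ with $1/r<\alpha$. Lemma~\ref{lem:build}, applied with any large $\kappa$, gives a smooth spread with $\Pcal(0)\le\alpha$ and no equilibrium. \qed

\section{Proof of Corollary \ref{cor:simple}}

Let $r$ be critical, with $n$ and $G$ as in \eqref{C1}--\eqref{C3}. Since $d_j\le d_n$ for $j\le n$, condition \eqref{C3} gives $d_n>rG/2>0$. Since $b_n\ge B_n$, condition \eqref{C2} gives $G-B_1>r^2B_n$, that is,
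\[
d_n<G-(1+r^2)B_n .
\]
We combine this with $G<(1+r)B_n$ in two ways. Eliminating $B_n$ gives
\[
\frac{rG}2<d_n<G\,\frac{r(1-r)}{1+r},
\]
so $r<1/3$. Eliminating $G$ gives $0<d_n<r(1-r)B_n<\tfrac29B_n$, so $\tfrac9{11}B_1<B_n<B_1$. Thus $r^\star(\vB)\le1/3$ always, and $r^\star(\vB)=0$ in case (iii). Cases (i)--(iii) now follow from Theorem~\ref{th:all} with $\alpha=\Pcal(0)$.

Let $N=2$ and $\Delta:=B_1/B_2-1$. By the above, it remains to consider $0<\Delta<2/9$. Condition \eqref{eq:critical} becomes
\[
\Delta<r(1-r)\qquad\text{and}\qquad r<r_0:=\frac{4\Delta}{2+3\Delta}.
\]
The inequality $\Delta<r_0(1-r_0)$ is equivalent to $(9\Delta-2)(\Delta+2)<0$, which holds. So every $r$ slightly below $r_0$ is critical, and $r^\star(\vB)=r_0$. This is \eqref{eq:two}.

As $B_2/B_1\downarrow9/11$, we have $r^\star(\vB)\uparrow1/3$. By the necessity part of Theorem~\ref{th:all}, neither constant can be increased. \qed

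\section{Proof of Theorem \ref{th:unique}}

\underline{Part (a):} A $2$-regular spread is $6$-regular, so Theorem~\ref{th:exist} gives existence. For uniqueness, we compare first-order conditions at two values of the aggregate, as is customary for aggregative games (see \citealt{cornes}).

Normalize $c=1$. The function $f(z):=\Pcal(1/z)$ is concave and nondecreasing on $(0,\infty)$, so Lemma~\ref{lem:foc} applies at every equilibrium. At an equilibrium, put $z:=1/Q$ and
\[
\varepsilon^\pm:=\frac{(p-1)\sigma^\pm}Q=\frac{(p-1)Q}{f'_\pm(z)},\qquad
K_k:=\frac{(k-1)(1-1/p)(S-Q)+(1-1/p^2)(S-S_k)}Q .
\]
Then $M_k(p,Q,\sigma^\pm)/Q=1-K_k-k\varepsilon^\pm$. Since $N\ge2$ and $0<Q<S$, each $K_k$ is positive, nondecreasing in $p$ and strictly decreasing in $Q$.

Suppose that two equilibria $a$ and $b$ have $Q_a>Q_b$. Then $p_a\le p_b$ and $\Theta_b>\Theta_a\ge S$. Apply Lemma~\ref{lem:foc}(ii) at $b$ and Lemma~\ref{lem:foc}(i) at $a$. For some $k$,
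\[
k\varepsilon_b^-\ \le\ 1-K_k(b)\ <\ 1-K_k(a)\ \le\ k\varepsilon_a^+ .
\]
So $\varepsilon_b^-<1$ and $\varepsilon_b^-<\varepsilon_a^+$.

Let $s:=(p_b-p_a)/(z_b-z_a)$, $R_a:=(p_a-1)Q_a$ and $R_b:=(p_b-1)Q_b$. By concavity, $0<f'_-(z_b)\le s\le f'_+(z_a)$. Therefore $\varepsilon_b^-\ge R_b/s$ and $\varepsilon_a^+\le R_a/s$. It follows that $R_b<s$ and $R_b<R_a$. But
\[
z_bR_b=p_b-1=z_aR_a+(z_b-z_a)s,
\]
so $R_b$ is a convex combination of $R_a$ and $s$. This is a contradiction. All equilibria thus share one schedule and one price. If $\Pcal$ is differentiable, Lemma~\ref{lem:foc}(iii) determines the bids.

\medskip
\underline{Part (b):} Take $c=1$ and $\vB=(4,\eta)$ with $0<\eta\le1$. On $[2,3]$, let
\[
D(p):=\eta\Bigl(1-\frac1p\Bigr)+\frac1{p-1},
\]
and extend $D$ to $\Rset$ by its tangent lines at $2$ and $3$. Then $D$ is a continuously differentiable bijection with $D'<0$. Its inverse $\Pcal$ has $\Pcal(0)>3$.

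As $\eta\to0$, the ratio $DD''/(D')^2$ tends to $2$ uniformly on $[2,3]$, and it vanishes outside that interval. By \eqref{eq:inverse}, for small $\eta$ the continuous function $Q^\kappa\Pcal'(Q)$ is nonincreasing on each of the three pieces of $(0,\infty)$. So $\Pcal$ is $\kappa$-regular.

Against $\theta_2=\eta$, bidder~1 earns $(p-1)(D(p)-\eta+\eta/p)$ at the price $p>1$. This function is continuously differentiable and equals $1$ on $[2,3]$. Elsewhere its second derivative is $2D'(p)-2\eta/p^3<0$. So every $p\in[2,3]$ is optimal for her. The corresponding bid $\theta_1=4p-p/(p-1)\ge6$ is admissible, and
\[
\theta_1-d_2p^2\le4p-3p^2<\eta .
\]
By Lemma~\ref{lem:mimic}, $(\theta_1,\eta)$ is an equilibrium for every $p\in[2,3]$. The schedules $D(p)$ of these equilibria are distinct. \qed

\end{document}
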